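# The limits of extrapolation and interpolation of block subsampling distributions

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Edgeworth expansion; extrapolation; interpolation; lower bound; strong mixing; subsampling.

*MSC 2020:* Primary 62G09; secondary 62E20, 62M10.

*Abstract:* Bertail & Politis (2001) estimated the distribution of the studentized mean of an exponentially strong mixing sequence by combining two block subsampling distributions (extrapolation), or one of them with the normal law (interpolation). Their rates approach $n^{-1/3}$ and $n^{-2/3}$ when many moments are finite. This paper finds the best exponents for both methods when $s>3$ moments are bounded and the error is the worst-case root mean square Kolmogorov distance. For any studentizer, any finite population correction, any number of block sizes up to $n/3$ and any nonrandom weights, the error is at least of order $n^{-(s-2)/(2s-2)}$ for extrapolation and $n^{-(s-2)/(s-1)}$ for interpolation. Under the Götze–Hipp regularity conditions, and with a bias-corrected batch means studentizer, finitely many block sizes attain both rates up to an arbitrarily small power of $n$.

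## 1. INTRODUCTION

Let $X_1,\dots,X_n$ come from a strictly stationary real sequence with law $P$, mean $\theta$, long-run variance $\sigma^2$ and strong mixing coefficients $\alpha_X(k)$. Given a positive statistic $s_n$, we wish to estimate
$$K_n(x,P)=P\{\sqrt n(\bar X_n-\theta)/s_n\le x\}.$$
The subsampling estimator of Politis & Romano (1994) is
$$L_b(x)=\frac1{n-b+1}\sum_{i=1}^{n-b+1}\mathbf 1\{\sqrt b(\bar X_{b,i}-\bar X_n)/s_{b,i}\le x\},$$
where $\bar X_{b,i}$ and $s_{b,i}$ are computed from $X_i,\dots,X_{i+b-1}$. A finite population correction multiplies $s_{b,i}$ by $(1-b/n)^{1/2}$. Since $L_b$ is inaccurate, one turns to combinations
$$\hat K(x)=\lambda_0\Phi(x)+\sum_{1\le b\le n/3}\lambda_bL_b(x)\tag{1}$$
with nonrandom real weights depending on $n$. We speak of *extrapolation* when $\lambda_0=0$, so that the normal limit $\Phi$ is not used, and of *interpolation* when $\lambda_0$ is free.

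The idea goes back to Bickel & Yahav (1988). It was developed by Booth & Hall (1993), Hall & Jing (1996), Bertail (1997), Bickel, Götze & van Zwet (1997) and Bickel & Sakov (2002). For exponentially mixing data with $s\ge5$ moments, Bertail & Politis (2001, Proposition 3) obtained rates in probability whose exponents increase with $s$, to $1/3$ for extrapolation and to $2/3$ for interpolation. They observed that the latter falls short of the exponent $3/4$ of the block bootstrap (Götze & Künsch 1996). They also noted that, without studentization, further block sizes bring extrapolation close to $n^{-1/2}$ when enough Edgeworth terms exist. Their Remarks 4 and 5 leave open whether a finite population correction improves the order, and whether extrapolation can be second-order accurate.

We use their type of assumptions, with fixed constants and any real $s>3$. For $d>0$, let $\mathcal P$ consist of the laws that satisfy
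$$\alpha_X(k)\le d^{-1}e^{-dk},\qquad E|X_0|^s\le d^{-1},\qquad \sigma^2\ge d,$$
and the following conditions of Götze & Hipp (1983). There are $\sigma$-fields $\mathcal D_j$, with $\mathcal D_p^q=\sigma(\mathcal D_l:p\le l\le q)$ and $E_j=E(\,\cdot\mid\mathcal D_l:l\ne j)$, such that for all $j$, all $p\ge0$ and all $m\ge1/d$:

(i) $X_j$ is within $d^{-1}e^{-dm}$ in $L^1$ of a $\mathcal D_{j-m}^{j+m}$-measurable variable;

(ii) the strong mixing coefficient of $\mathcal D_{-\infty}^j$ and $\mathcal D_{j+m}^\infty$ is at most $d^{-1}e^{-dm}$;

(iii) $E|E_j\mathbf 1_F-P(F\mid\mathcal D_l:0<|l-j|\le m+p)|\le d^{-1}e^{-dm}$ for $F\in\mathcal D_{j-p}^{j+p}$;

(iv) $E|E_j\exp\{iu(X_{j-m}+\dots+X_{j+m})\}|\le1-d$ for $|u|\ge1$.

Define
$$\mathcal R_n(\hat K)=\sup_{P\in\mathcal P}\Big\{E_P\sup_x|\hat K(x)-K_n(x,P)|^2\Big\}^{1/2},\qquad \varepsilon=\varepsilon_n=n^{-(s-2)/(2s-2)}.$$
We show that, for small $d$ and large $n$, every estimator (1) satisfies
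$$\mathcal R_n(\hat K)\ge c\,\varepsilon_n(\varepsilon_n+|1-\lambda_0|).\tag{2}$$
With the studentizer of Section 3, this bound is attained for every $\lambda_0$, up to a factor $n^\delta$ with $\delta>0$ arbitrary.

The best exponent for extrapolation is therefore $(s-2)/(2s-2)$. In this risk, extrapolation misses even first-order accuracy by a power of $n$, whatever the standardization or finite population correction. The best exponent for interpolation is $(s-2)/(s-1)$. It gives second-order accuracy for every $s>3$, and it exceeds $3/4$ exactly when $s>5$. At $s=5$ the two exponents are already $3/8$ and $3/4$.

We know of no earlier lower bound that allows arbitrary weights. The difficulty is that large weights of opposite signs might cancel the noise as well as the bias, so no remainder term can be neglected. We deal with this through an exact covariance identity.

Section 2 proves (2) using only three i.i.d. laws. Section 3 gives the matching weights for strong mixing data. These rest on an Edgeworth expansion proved in the Appendix. Constants $c,C>0$ depend only on $s$, $d$ and, from Section 3 on, the parameters $A$ and $\delta$.

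## 2. I.I.D. DATA

We work at $x=0$. There $L_b(0)$ is the proportion of blocks with $\bar X_{b,i}\le\bar X_n$, and $K_n(0,P)=P(\bar X_n\le\theta)$. Neither involves the studentizer or the finite population correction.

### 2.1. A variance inequality for arbitrary weights.

Let $P_0$ be the law of i.i.d. standard normal variables, and let $\phi=\Phi'$. Write $\partial h(b)=bh'(b)$ and
$$\|h\|_n^2=n\int_{1/2}^{n/2}\sum_{j=0}^2\{\partial^jh(b)\}^2\,\frac{db}{b^2}.$$

**Lemma 1.** *For every $h\in C^2[1/2,n/2]$ and every estimator (1),*
$$\Big|\sum_{1\le b\le n/3}\lambda_bh(b)\Big|\le C\|h\|_n\{\operatorname{var}_{P_0}\hat K(0)\}^{1/2}.$$

*Proof.* We construct a variable whose covariance with $L_b(0)$ is a fixed multiple of $h(b)$. First multiply $h$ by a cutoff that equals 1 on $[1,n/3]$, has compact support in $(1/2,n/2)$, and has uniformly bounded first and second $\partial$-derivatives. This increases $\|h\|_n$ by at most a constant factor. Extend $h$ by zero.

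Let $B$ be Gaussian white noise on the circle $\mathbb T=\mathbb R/\mathbb Z$, and take $X_t=\sqrt n\,B(((t-1)/n,t/n])$. A block of size $b$ is an arc $I$ of length $r=b/n$. Its mean is at most $\bar X_n$ exactly when $B(a_I)\le0$, where $a_I=\mathbf 1_I-r$. Note that $\|a_I\|_2^2=v(r)$, with $v(r)=r(1-r)$.

For symmetric $T\in L^2(\mathbb T^3)$, the triple Wiener–Itô integral $W$ of $T$ has mean zero and variance $6\|T\|_2^2$. Since $\int_{-\infty}^0(x^3-3x)\phi(x)\,dx=\phi(0)$, the Hermite expansion of the indicator gives
$$E[W\mathbf 1\{B(a_I)\le0\}]=\phi(0)\,v(r)^{-3/2}\langle T,a_I^{\otimes3}\rangle.\tag{3}$$

Put
$$G(r)=\int_r^1h(nt)v(t)^{-3/2}dt,\qquad u=-v^2G.$$
Then $u\in C^3$, $u(0)=u'(0)=0$, and $u$ vanishes on a neighbourhood of $[1/2,1]$. Let $T(x_1,x_2,x_3)=u'''(t)$, where $t$ is the length of the shortest arc containing the three points. For $r\le1/2$,
$$\int_{I^3}T=6\int_0^rt(r-t)u'''(t)\,dt=6(ru'-2u).$$
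If $x_1$ and $x_2$ are at distance $t$, then
$$\int_{\mathbb T}T\,dx_3=tu'''(t)+2\int_t^{1/2}u'''=tu'''(t)-2u''(t).$$
Integrating again gives
$$\int_{I^2\times\mathbb T}T=2ru'-8u,\qquad \int_{\mathbb T^2}T\,dx_2\,dx_3=0.$$
Hence
$$\langle T,a_I^{\otimes3}\rangle=6(ru'-2u)-3r(2ru'-8u)=6v^3(u/v^2)'=6v^{3/2}h(b).$$
By (3), $\operatorname{cov}\{L_b(0),W\}=6\phi(0)h(b)$.

It remains to bound $\|T\|_2^2=6\int_0^{1/2}t\,u'''(t)^2dt$. Leibniz's rule and the Cauchy–Schwarz inequality give
$$|u'''(t)|\le C|G(t)|+Ct^{-3/2}\sum_{j=0}^2|\partial^jh(nt)|,\qquad G(t)^2\le C\|h\|_n^2\log(1/t).$$
Thus $\|T\|_2\le C\|h\|_n$. Apply the Cauchy–Schwarz inequality to $\operatorname{cov}\{\hat K(0),W\}$. ∎

### 2.2. Two laws that block proportions cannot separate.

**Lemma 2.** *There are $c_1,c_2>0$ such that, for $d\le d_0(s)$ and large $n$, the class $\mathcal P$ contains i.i.d. laws $P_1,P_2$, depending on $n$, with the following properties. For $\vartheta=1,2$ and all integers $1\le b\le n/3$,*
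$$E_{P_\vartheta}L_b(0)=\tfrac12+c_1\varepsilon+h_\vartheta(b),\qquad\text{where }\|h_\vartheta\|_n\le C,\tag{4}$$
$$K_n(0,P_\vartheta)=\tfrac12+\{c_2\vartheta+o(1)\}\varepsilon^2.\tag{5}$$

*Proof.* Take $\zeta$ with a smooth compactly supported density and with $E\zeta=0$, $E\zeta^3>0$ and $E\zeta|\zeta|>0$. For example, add a small smooth symmetric noise to a variable equal to $2$ with probability $1/3$ and to $-1$ otherwise. Put $g(w)=Ee^{iw\zeta}-1$ and $y=n^{1/(2s-2)}$, so that
$$\varepsilon=y^{2-s}=y/\sqrt n.$$
Under $P_\vartheta$, let $X_1$ have characteristic function
$$\exp\Big\{-\frac{t^2}2+\varepsilon\int_{1/n}^{\vartheta y}g(xt)\frac{dx}{x^3}\Big\}=\exp\Big\{-\frac{t^2}2+\varepsilon t^2k(t)\Big\},\qquad k(t)=\int_{t/n}^{\vartheta yt}g(w)\frac{dw}{w^3},$$
for $t>0$. Thus $X_1$ is a standard normal variable plus an independent centred compound Poisson variable. The Lévy measure has second moment $O(\varepsilon\log n)$ and $s$th absolute moment $O(\varepsilon y^{s-2})=O(1)$. By Rosenthal's inequality, $E|X_1|^s$ is bounded by a constant depending only on $s$. Conditions (i)–(iv) hold with $\mathcal D_j=\sigma(X_j)$, so $P_0,P_1,P_2\in\mathcal P$ for small $d$.

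Both $g(w)$ and $wg'(w)$ are $O\{\min(w^2,1)\}$, and their imaginary parts are $O\{\min(w^3,1)\}$. Since $\int_0^\infty(\sin w-w)w^{-3}dw=-\pi/4$, we have $\int_0^\infty\operatorname{Im}g(w)w^{-3}dw=-\pi c_1$ with $c_1=E\zeta|\zeta|/4$. Therefore, for $j=0,1,2$,
$$|\partial^jk(t)|\le C\log n,\qquad|\partial^j\{\operatorname{Im}k(t)+\pi c_1\}|\le C\big[t/n+\min\{1,(yt)^{-2}\}\big].\tag{6}$$

Let $a=b/(n-b)$. The sign of $\bar X_{b,1}-\bar X_n$ is that of $b^{-1/2}(\sum_{t\le b}X_t-a\sum_{t>b}X_t)$. Fourier inversion gives
$$E_{P_\vartheta}L_b(0)-\frac12=-\frac1\pi\int_0^\infty e^{-(1+a)t^2/2}\operatorname{Im}e^{F}\,\frac{dt}t,\qquad F=\varepsilon t^2\Big\{k\Big(\frac t{\sqrt b}\Big)+a\,\bar k\Big(\frac{at}{\sqrt b}\Big)\Big\}.\tag{7}$$
The right-hand side, minus $c_1\varepsilon$, defines $h_\vartheta$ for real $b\in[1/2,n/2]$.

Put $m(b)=\min\{1,(b/y^2)^{3/4}\}$, and let $\partial$ act on $b$. For $j\le2$ we have $|\partial^ja|\le Cb/n\le Cm(b)$. From (6) and $\operatorname{Re}F\le0$,
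$$|\partial^j(\operatorname{Im}F+\pi c_1\varepsilon t^2)|\le C\varepsilon\,m(b)(t^{1/2}+t^3),\qquad|\partial^j(e^F-1-F)|\le C\varepsilon^2t^4\log^2n.$$
The term $-\pi c_1\varepsilon t^2$ contributes $c_1\varepsilon/(1+a)$ to (7). It follows that $|\partial^jh_\vartheta|\le C\varepsilon\{m(b)+\varepsilon\log^2n\}$, and hence
$$\|h_\vartheta\|_n^2\le Cn\varepsilon^2(y^{-2}+\varepsilon^2\log^4n)=C(1+y^{6-2s}\log^4n).$$
As $s>3$, this proves (4).

Finally, $K_n(0,P_\vartheta)-1/2$ is given by the right-hand side of (7) with $b=n$ and the terms in $a$ deleted. For fixed $t$ we then have $F\to0$ and $\varepsilon^{-2}\operatorname{Im}F\to-\vartheta t^3E\zeta^3/6$. Also $|\operatorname{Im}e^F|\le C\varepsilon^2t^3$. Dominated convergence gives (5), with $c_2=\phi(0)E\zeta^3/6$. ∎

### 2.3. The lower bound.

**Proposition 1.** *Let $s>3$ and $d\le d_0(s)$. There are $c>0$ and $n_0$ such that (2) holds for all $n\ge n_0$ and every estimator (1), with any positive studentizers and any positive correction factors.*

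*Proof.* Write $\mathcal R=\mathcal R_n(\hat K)$ and $\bar\lambda=\sum_{b\ge1}\lambda_b$. Under $P_0$, each $L_b(0)$ has mean $1/2=K_n(0,P_0)$. Hence
$$|\lambda_0+\bar\lambda-1|\le2\mathcal R,\qquad\operatorname{var}_{P_0}\hat K(0)\le\mathcal R^2.$$
By (4) and Lemma 1,
$$|E_{P_\vartheta}\hat K(0)-E_{P_0}\hat K(0)-c_1\varepsilon\bar\lambda|\le C\mathcal R.$$
Each expectation is within $\mathcal R$ of its target, so (5) yields
$$\big|\{c_2\vartheta+o(1)\}\varepsilon^2-c_1\varepsilon\bar\lambda\big|\le C\mathcal R,\qquad\vartheta=1,2.$$
The $o(1)$ terms do not involve the weights. Comparing the two values of $\vartheta$ gives $\varepsilon^2\le C\mathcal R$. It follows that $\varepsilon|\bar\lambda|\le C\mathcal R$, and then that $\varepsilon|1-\lambda_0|\le C\mathcal R$. ∎

**Remark 1.** The critical block size is $y^2=n^{1/(s-1)}$. On much shorter blocks, $P_1$ and $P_2$ produce nearly the same bias $c_1\varepsilon$. This bias is nearly constant in $b$, so extrapolation cannot remove it. On longer blocks the two laws differ, but by less than the noise.

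**Remark 2.** Proposition 1 concerns worst-case mean square error and consecutive blocks. It makes no claim about coverage probabilities, data-dependent weights, or subsampling over all subsets of i.i.d. data.

## 3. STRONG MIXING DATA

### 3.1. An expansion for the studentized mean.

For a large sample size $b$, let $M=M_b=2\lceil A\log b\rceil$ and $k=\lfloor b/M\rfloor$. Divide the first $kM$ observations into $k$ batches of length $M$. Let $C_l$ and $C_l'$ be the sums of $X_t-\bar X_b$ over the two halves of batch $l$, and set
$$s_b^2=\max\Big[\frac1b,\ \frac1{kM}\sum_{l=1}^k\{2(C_l+C_l')^2-C_l^2-C_l'^2\}\Big].\tag{8}$$
This is the bias-corrected estimator of Politis & Romano (1995) used by Bertail & Politis (2001), with disjoint batches in place of overlapping ones and a positive floor. Write
$$\gamma=\sigma^{-3}\sum_{t,t'}E(X_0-\theta)(X_t-\theta)(X_{t'}-\theta),\qquad p(x)=\frac\gamma6(2x^2+1)\phi(x).$$

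**Proposition 2.** *Let $s>3$, $A\ge A_0(s,d)$ and $\delta>0$, and use (8). There is an integer $J$ with the following property. Let $N$ be large, and let $\mathcal B\subset[N,2N]$ be a set of integers that share the value $M_b=M$ and their remainder modulo $M$. For each $P\in\mathcal P$ there are functions $q_2,\dots,q_J$, bounded by $CN^\delta(N^{-1}+N^{1-s/2})$, such that*
$$K_b(x,P)=\Phi(x)+\frac{p(x)}{\sqrt b}+\sum_{j=2}^J\Big(\frac Nb\Big)^{j/2}q_j(x)+O(N^{1-s/2+\delta}),\tag{9}$$
$$K_b(x+h,P)-K_b(x,P)+P(s_b<\sigma/2)\le CN^\delta(h+N^{1-s/2}),\tag{10}$$
*uniformly in $b\in\mathcal B$, $P\in\mathcal P$, $x\in\mathbb R$ and $h\ge0$.*

The proof is in the Appendix. Expansions for the studentized mean were obtained by Hall (1987) under minimal moments for i.i.d. data, and by Götze & Künsch (1996) and Lahiri (2010) under mixing. Jirak (2025) gives Berry–Esseen bounds. What we need in addition is a remainder matched to $s$ moments under mixing, with coefficients $q_j$ that do not change with $b$.

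### 3.2. Weights that attain the bound.

**Proposition 3.** *Let $s>3$, $A\ge A_0(s,d)$ and $\delta>0$, and use (8). For all large $n$ and every real $\lambda_0$, there is an estimator (1) with this $\lambda_0$, using $J+1$ block sizes of order $n^{1/(s-1)}$, such that*
$$\mathcal R_n(\hat K)\le Cn^\delta\varepsilon_n(\varepsilon_n+|1-\lambda_0|).$$

*Proof.* We may assume $A\ge2$. Choose $N\asymp n^{1/(s-1)}$ with $A\log N$ an integer. Then $M_b$ takes a single value $M$ on $(N,e^{1/A}N]$, and $N^{1-s/2}\asymp(N/n)^{1/2}\asymp\varepsilon$. In that interval choose $J+1$ multiples of $M$ at mutual distances at least $cN$. Give them the weights that solve
$$\sum\lambda_b=1-\lambda_0,\qquad\sum\lambda_b(N/b)^{1/2}=(N/n)^{1/2},\qquad\sum\lambda_b(N/b)^{j/2}=0\quad(2\le j\le J).$$
This Vandermonde system has a bounded inverse, so $\sum|\lambda_b|\le C(\varepsilon+|1-\lambda_0|)$. By (9),
$$\lambda_0\Phi+\sum\lambda_bK_b=\Phi+n^{-1/2}p+O\Big(n^\delta\varepsilon\sum|\lambda_b|\Big).$$
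Since $n^{-1}+n^{1-s/2}\le2\varepsilon^2$, Proposition 2 with $\mathcal B=\{n\}$ gives $K_n=\Phi+n^{-1/2}p+O(n^\delta\varepsilon^2)$. It now suffices to show that $\sup_x|L_b-K_b|$ has $L^2$ norm $O(n^\delta\varepsilon)$ for each chosen $b$.

Let $L_b^0$ be $L_b$ with $\theta$ in place of $\bar X_n$. It is the empirical distribution function of a stationary sequence whose mixing coefficients have sum $O(b)$. For any stationary real sequence with marginal distribution function $F$,
$$E\sup_x|F_q-F|^2\le Cq^{-1}(1+\log q)^2\Big\{1+\sum_k\alpha(k)\Big\},$$
where $F_q$ is the empirical distribution function of $q$ observations (Rio 2017, Proposition 7.1; atoms are removed by independent randomization). Thus $\sup_x|L_b^0-K_b|$ has $L^2$ norm $O(\varepsilon\log n)$.

Let $f$ be the proportion of blocks with $s_{b,i}<\sigma/2$, and let $h=2\sqrt b\,|\bar X_n-\theta|/\sigma$. Then
$$L_b^0(x-h)-f\le L_b(x)\le L_b^0(x+h)+f.$$
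Here $Eh^2+\operatorname{var}f\le Cb/n$. Inequality (10) bounds both $Ef$ and the effect of the shift $h$ on $K_b$, which completes the proof. ∎

**Remark 3.** For $\lambda_0=0$ the weights are bounded and sum to one. The resulting extrapolation is therefore consistent in every problem, regular or not, in which its $J+1$ subsampling distributions are consistent.

**Remark 4.** The bound (2) is a cost of the form (1), since other estimators do better. Clip the data at $\pm n^{1/s}$, and keep only lags up to $\log^2n$ in the series defining $\sigma^2$ and $\gamma$. By Hölder's inequality and mixing, this changes $\gamma$ by $O(n^{3/s-1}\log^Cn)$. Estimate each remaining raw moment, of order at most three, by its sample average. Each average has variance $O(n^{-1+(6/s-1)_+}\log^2n)$. Restrict these averages, and the resulting estimate of $\sigma^2$, to their a priori ranges. Substituting the estimate of $\gamma$ in $\Phi+n^{-1/2}p$ and using (9) gives risk $O\{n^\delta(n^{-1}+n^{-3(s-2)/(2s)})\}$. For every $s>3$ and small $\delta$, this is $o(\varepsilon_n^2)$.

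## APPENDIX: PROOF OF PROPOSITION 2

### A.1. Truncation.

Fix $0<\eta<\min\{1/10,\delta/(s+1)\}$ and put
$$\ell=\log N,\quad T=N^{1/2-\eta},\quad\nu=NT^{-s},\quad\Omega=N^{\eta/100},\quad\Lambda=\Omega^{1/5},\quad z=b^{-1/2}.$$
Call a quantity *negligible* if it is $O(N^{-a})$ for every $a$. We take $A_0$ so large that the terms $e^{-cM}$ below are $O(N^{-3s-20})$. In those terms $c$ depends only on $s$ and $d$.

Let $\tilde X_t$ be $X_t$ clipped at $\pm T$, and let $Y_t=(\tilde X_t-E\tilde X_t)/\varsigma$. Let $B_l,B_l'$ be the half-batch sums of the $Y_t$, and put $Q_l=B_l^2+B_l'^2+4B_lB_l'$. The constant $\varsigma>0$ is chosen so that $EQ_l=M$.

In $Q_l/M$, the products at lag $h$ have total weight $2(1-|h|/M)_+-(1-2|h|/M)_+$, which equals 1 for $|h|\le M/2$. By the covariance inequality for mixing sequences, centred moments of orders two and three decay exponentially in the spread of their indices. By Hölder's inequality, clipping changes each by $O(T^{3-s})$. Hence $\varsigma^2=\sigma^2+O(\ell T^{3-s})$, and
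$$\sigma_*^2:=\sum_tEY_0Y_t=1+O(N^{-s}).$$
Similarly, both
$$\gamma_1:=\sum_{t,t'}EY_0Y_tY_{t'}\qquad\text{and}\qquad\gamma_2:=M^{-1}\sum_tEY_tQ_1$$
equal $\gamma+O(\ell^2T^{3-s})$.

Define $Z=(U,V,D)$ by
$$U=z\sum_{t\le b}Y_t,\qquad V=\frac1{kM}\sum_{l\le k}(Q_l-M),\qquad D=\tfrac32Mz(\bar Y_b-2\bar Y_{kM}).$$
With probability $1-O(\nu)$ no observation is clipped. The second entry of the maximum in (8) is then $\varsigma^2(1+V+UD)$.

### A.2. Low frequencies.

We use the method of cumulants; see Saulis & Statulevičius (1991). Let $W=\omega\cdot Z$, with $\|\omega\|_\infty\le\Omega$. It is a linear combination of *pieces*. Those of degree one are the batch sums and the sum of the $b-kM$ leftover variables. Those of degree two are the $Q_l-M$. Since $b-kM$ is fixed on $\mathcal B$, their coefficients are analytic functions of $z$ on the disc
$$|z|\le\rho:=N^{-1/2+\eta/2}.$$
They equal $z\{\omega_1+O(M\|\omega\|z^2)\}$ and $z^2\omega_2\{1+O(Mz^2)\}$, respectively.

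Expand the $r$th cumulant of $W$, $r\ge2$, over $r$-tuples of pieces. Call a tuple connected if its ordered batch numbers have no gap greater than $g$, where $rg\le C\Omega^7$. The coefficients expressing a cumulant through moments have absolute sum at most $r^r$. By mixing, the other tuples therefore contribute at most $(CrN^2)^re^{-dg}$.

The connected tuples fall into at most $(Crg)^r$ translation classes. A class that involves the leftover piece has one member. Any other class has $k-k'$ members, where $k'\le rg$ does not depend on $b$, and $k$ is affine in $z^{-2}$. The joint cumulant of a class of total degree $e$ does not depend on $b$, and Hölder's inequality bounds it by $(CrM^2)^rE|Y_0|^e$. So the classes of degree $e$, $r\le e\le2r$, contribute an analytic function $\kappa_{r,e}(z)$ with
$$|\kappa_{r,e}(z)|\le(Cr^2gM^2\|\omega\|)^r|z|^{e-2}T^{(e-s)_+}.\tag{11}$$

First take $r$ fixed and $g=\lceil\ell^2\rceil$. The cumulants of $U$ and $N^\eta V$, and hence their moments, are bounded by powers of $\ell$. The same argument applies to $ND$, whose coefficients are $O(Mz)$. By Markov's inequality, the event
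$$|U|\le\Lambda,\qquad|V|\le\Lambda^{-2},\qquad|D|\le\Lambda^{-3}\tag{12}$$
fails with negligible probability.

Next take $g=\lceil\Omega^4\rceil$ and $r\le r_0=2\lceil\Omega^3\rceil$. The tuples that are not connected contribute $O(e^{-c\Omega^4})$. The bracket in (11) is at most $\Omega^{12}$, while $\rho T=\Omega^{-50}$. The terms with $e\ge4$ thus sum to $O(\beta)$, where
$$\beta=\Omega^{48}\rho^2T^{(4-s)_+}\le N^{2\eta}(N^{-1}+N^{1-s/2}).$$
For $|\xi|\le3$ and $|z|\le\rho$ we obtain
$$\Psi(\xi,z):=\sum_{r=2}^{r_0}\sum_e\kappa_{r,e}(z)\frac{\xi^r}{r!}=\frac{\xi^2\sigma_*^2\omega_1^2}2+z\Big(\frac{\xi^3\gamma_1\omega_1^3}6+\xi^2\gamma_2\omega_1\omega_2\Big)+O(\beta).$$
The displayed coefficients of $1$ and $z$ are the Taylor coefficients of $\Psi$, up to negligible errors.

Let $\Psi_b(\xi)$ be the same sum formed with the exact cumulants of $W$. The Taylor coefficients $m_j$ of $e^{\Psi_b}$ equal $EW^j/j!$ for $j\le r_0$, and Cauchy's estimate gives $|m_j|\le e^{C\Omega^2}3^{-j}$. As $r_0$ is even, $|Ee^{iW}-\sum_{j<r_0}i^jm_j|\le m_{r_0}$. Hence $Ee^{iW}-e^{\Psi(i,z)}$ is negligible.

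On the disc, $e^{\Psi(i,z)}$ is within $O(\beta)$ of an affine function of $z$. Its $j$th Taylor coefficient is therefore $O(\beta\rho^{-j})$ for $j\ge2$. Stopping at $J=\lceil s/\eta\rceil$ and using A.1, we get
$$Ee^{i\omega\cdot Z}=e^{-\omega_1^2/2}\Big[1+z\gamma\Big\{\frac{(i\omega_1)^3}6-\omega_1\omega_2\Big\}\Big]+\sum_{j=2}^J\Big(\frac Nb\Big)^{j/2}a_j(\omega)+O(\nu),\tag{13}$$
where $a_j(\omega)=O(\beta)$ does not depend on $b$.

### A.3. High frequencies.

Consider phases of the form
$$H=u\sum_{t\le kM}Y_t+u'\sum_{kM<t\le b}Y_t+v\sum_lQ_l.$$
We claim that
$$Ee^{iH}\text{ is negligible if }|u|\ge\Lambda/(4\sqrt N)\text{ and }|u|,|u'|,|v|\le N^s.\tag{14}$$
The proof combines the conditioning of Götze & Hipp (1983) with symmetrization as in Götze (1979).

Let $j$ be a middle index of the first half of a batch. We first show that, for a suitable $C_0$ and coefficients at most $N^{s+1}$ in absolute value,
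$$E|E_je^{iH}|^2\le1-c\tag{15}$$
whenever (a) $|u|\ge C_0$ and $|v|\le M^{-3}$, or (b) $|v|\ge C_0$.

Put $m=\lfloor M/20\rfloor$ and $j'=j+M/2$. Using (i), replace each $Y_t$ by a $\mathcal D_{t-m}^{t+m}$-measurable multiple of $N^{-s-4}$, bounded by $CT$ and within $CN^{-s-4}$ of $Y_t$ in $L^1$. This changes $H$ by $o(1)$ in $L^1$. Let $S$ and $S'$ be the sums of the new variables over $|t-j|\le m$ and $|t-j'|\le m$. Each takes at most $N^{s+5}$ values. By (iv),
$$E|E_je^{iwS}|\le1-d/2,\qquad E|E_{j'}e^{iwS'}|\le1-d/2\qquad(\varsigma\le|w|\le N^{s+3}).\tag{16}$$

Up to a term unchanged by $E_j$, the phase is now $vS^2+S(u+v\alpha+4vS')$. Here $\alpha$ is unchanged by both $E_j$ and $E_{j'}$, and $\|\alpha\|_2\le CM$. In case (a), this expression is $uS+o(1)$ in $L^1$, so (16) gives (15).

In case (b), let $\pi(x)=P(S=x\mid\mathcal D_l:0<|l-j|\le3m)$. Applying (iii) to each value of $S$ gives
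$$E|E_je^{iH}|^2=E\sum_{x,x'}\pi(x)\pi(x')e^{iv(x^2-x'^2)+i(x-x')(u+v\alpha+4vS')}+o(1).$$
Apply $E_{j'}$ to each term and take absolute values. Then use (iii) at $j'$ and (ii) to factorize the expectation, at a cost of $O(e^{-dm})$ per term. With $\mu(x,x')=E\pi(x)\pi(x')$, the result is
$$E|E_je^{iH}|^2\le\sum_{x,x'}\mu(x,x')\,E|E_{j'}e^{4iv(x-x')S'}|+o(1).$$
By (16) and Jensen's inequality, $\sum\mu(x,x')\cos\{\varsigma(x-x')\}\le1-d/2$. So the probability measure $\mu$ gives mass at least $c$ to $\{|x-x'|\ge c\}$. For large $C_0$, the second part of (16) applies on that set, and (15) follows.

Now let $H$ be as in (14), and put $r=\lceil C_0/|u|\rceil$. Either $rH$ falls under (a), or $r\lceil C_0M^3\rceil H$ falls under (b). Every characteristic function satisfies $1-|f(rt)|^2\le r^2\{1-|f(t)|^2\}$ for positive integers $r$. Applying this conditionally gives
$$E|E_je^{iH}|^2\le1-c\Lambda^2/(NM^6).\tag{17}$$

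Choose at least $cN/\ell^3$ such indices $j$, at mutual distances at least $\ell^3$. Approximate the original $Y_t$ by (i), now with $m=\lceil\ell^2\rceil$, at negligible cost. Write $H=H'+\sum_jH_j$, where $H_j$ collects the pieces within distance $m$ of $j$. In $Ee^{iH}$, replace each $e^{iH_j}$ in turn by $E_je^{iH_j}$, and then by $E(e^{iH_j}\mid\mathcal D_l:0<|l-j|\le4m)$. The first replacement is exact, and the second has negligible cost by (iii). By (ii) and (17), up to a negligible term,
$$|Ee^{iH}|\le\prod_jE|E_je^{iH}|\le\exp(-c\Lambda^2/\ell^9).$$
This proves (14).

### A.4. Studentization and inversion.

Let $R=U(1+V+UD)^{-1/2}$ on the event (12), and $R=0$ otherwise. Put $\varphi(\tau)=Ee^{i\tau R}$. Take a smooth $\chi$ equal to 1 on $[-1,1]$ and supported in $[-2,2]$, and define
$$\Gamma_\tau(u,v,w)=\chi(u/\Lambda)\chi(\Lambda^2v)\chi(\Lambda^3w)\exp\big[i\tau u\{(1+v+uw)^{-1/2}-1\}\big].$$
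This function does not depend on $b$. Write $\Gamma_\tau(\cdot)=\int e^{i\omega\cdot}\,\hat\Gamma_\tau(\omega)\,d\omega$. Up to a negligible term,
$$\varphi(\tau)=\int\hat\Gamma_\tau(\omega)\,Ee^{i\tau U+i\omega\cdot Z}\,d\omega.\tag{18}$$

Let $|\tau|\le N^s$ and $t=1+|\tau|/\Lambda$. In the coordinates $(u/\Lambda,\Lambda^2v,\Lambda^3w)$, the $j$th derivatives of $\Gamma_\tau$ are $O(t^j)$. Thus $\|\hat\Gamma_\tau\|_1\le Ct^3$, and $(1+\|\omega\|)|\hat\Gamma_\tau|$ has negligible integral outside
$$|\omega_1|\le t,\qquad|\omega_2|\le t\Lambda^3,\qquad|\omega_3|\le t\Lambda^4.$$
If $|\tau|\ge\Lambda$, then (14) applies throughout this box, so $\varphi(\tau)$ is negligible.

If $|\tau|\le\Lambda$, then (13) applies throughout the box. Its leading part contributes to (18), up to a negligible term,
$$\int e^{i\tau u}\Big[\Gamma_\tau(u,0,0)\Big\{1+\frac{z\gamma}6(u^3-3u)\Big\}+z\gamma u\,\frac{\partial\Gamma_\tau}{\partial v}(u,0,0)\Big]\phi(u)\,du.$$
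Evaluating the integral gives
$$\varphi(\tau)=e^{-\tau^2/2}\Big[1-z\gamma\Big\{\frac{i\tau}2+\frac{(i\tau)^3}3\Big\}\Big]+\sum_{j=2}^J\Big(\frac Nb\Big)^{j/2}\tilde a_j(\tau)+O(\nu),$$
where $\tilde a_j=O(\beta)$ does not depend on $b$. The first term is the Fourier–Stieltjes transform of $\Phi+zp$.

For any random variable $R$ with characteristic function $\varphi$, and any $\tau_0>0$, the inequality of Prawitz (1972) implies (see Bentkus & Götze 1996)
$$\Big|P(R\le x)-\frac12-\frac i{2\pi}\,\mathrm{p.v.}\!\int_{-\tau_0}^{\tau_0}e^{-i\tau x}\varphi(\tau)\frac{d\tau}\tau\Big|\le\frac C{\tau_0}\int_{-\tau_0}^{\tau_0}|\varphi(\tau)|\,d\tau.$$
Take $\tau_0=N^s$, and subtract the inversion formula for $\Phi+zp$. The range $|\tau|\le N^{-s}$ contributes $O(\Lambda N^{-s})$, because $|R|\le2\Lambda$. Integrating the $\tilde a_j$ over $N^{-s}\le|\tau|\le\Lambda$ and taking real parts defines functions $q_j=O(\ell\beta)$. This gives (9) for $P(R\le x)$, with remainder $O(\ell\nu)$. Since $\int_{-\tau_0}^{\tau_0}|\varphi|\le C\Lambda$, the same inequality gives
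$$P(x<R\le x+h)\le C\Lambda(h+N^{-s}).$$

Finally, $\sqrt b\,|E\tilde X_0-\theta|\le C\sqrt NT^{1-s}\le C\nu$. So outside an event of probability $O(\nu)$, we have $s_b\ge\sigma/2$ and $\sqrt b(\bar X_b-\theta)/s_b=R+O(\nu)$. Hence $K_b(x,P)=P(R\le x)+O(\Lambda\nu)$. As $\Lambda\nu\le N^{1-s/2+\delta}$, both (9) and (10) follow. ∎

## REFERENCES

V. Bentkus & F. Götze (1996). Optimal rates of convergence in the CLT for quadratic forms. *The Annals of Probability*, 24, 466–490.

P. Bertail (1997). Second-order properties of an extrapolated bootstrap without replacement under weak assumptions. *Bernoulli*, 3, 149–179.

P. Bertail & D. N. Politis (2001). Extrapolation of subsampling distribution estimators: the i.i.d. and strong mixing cases. *The Canadian Journal of Statistics*, 29, 667–680.

P. J. Bickel, F. Götze & W. R. van Zwet (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statistica Sinica*, 7, 1–31.

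P. J. Bickel & A. Sakov (2002). Extrapolation and the bootstrap. *Sankhyā Series A*, 64, 640–652.

P. J. Bickel & J. A. Yahav (1988). Richardson extrapolation and the bootstrap. *Journal of the American Statistical Association*, 83, 387–393.

J. G. Booth & P. Hall (1993). An improvement of the jackknife distribution function estimator. *The Annals of Statistics*, 21, 1476–1485.

F. Götze (1979). Asymptotic expansions for bivariate von Mises functionals. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 50, 333–355.

F. Götze & C. Hipp (1983). Asymptotic expansions for sums of weakly dependent random vectors. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 64, 211–239.

F. Götze & H. R. Künsch (1996). Second-order correctness of the blockwise bootstrap for stationary observations. *The Annals of Statistics*, 24, 1914–1933.

P. Hall (1987). Edgeworth expansion for Student's $t$ statistic under minimal moment conditions. *The Annals of Probability*, 15, 920–931.

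P. Hall & B.-Y. Jing (1996). On sample reuse methods for dependent data. *Journal of the Royal Statistical Society Series B*, 58, 727–737.

M. Jirak (2025). Weak dependence and optimal quantitative self-normalized central limit theorems. arXiv:2504.14403.

S. N. Lahiri (2010). Edgeworth expansions for studentized statistics under weak dependence. *The Annals of Statistics*, 38, 388–434.

D. N. Politis & J. P. Romano (1994). Large sample confidence regions based on subsamples under minimal assumptions. *The Annals of Statistics*, 22, 2031–2050.

D. N. Politis & J. P. Romano (1995). Bias-corrected nonparametric spectral estimation. *Journal of Time Series Analysis*, 16, 67–103.

H. Prawitz (1972). Limits for a distribution, if the characteristic function is given in a finite domain. *Skandinavisk Aktuarietidskrift*, 55, 138–154.

E. Rio (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, Berlin.

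L. Saulis & V. A. Statulevičius (1991). *Limit Theorems for Large Deviations*. Kluwer, Dordrecht.
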